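\documentclass[a4paper,11pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\pc}{\bm{c}}
\newcommand{\pz}{\bm{z}}
\newcommand{\px}{\bm{x}}
\newcommand{\pG}{\bm{G}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\mmse}{mmse}
\DeclareMathOperator{\dist}{dist}

\title{Tight Bounds on the Cost of Interpretability\\ for Feature-Based Optimization Surrogates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A feature-based surrogate replaces an optimization solver by a decision tree that maps each instance to a meta-solution, that is, to a set of solutions with common features. How much objective value this costs has so far been studied by experiment. We determine the worst-case cost up to universal constants. For every linear problem with $n$ binary variables and $M$ meta-solutions, and every log-concave cost distribution on $[0,1]^n$, a tree of depth $Q$ loses $O(n\sqrt{(\ln M)/Q})$ in expectation against the scenario-wise optimum. The costs may be arbitrarily correlated. The tree is symmetric, and its queries are drawn at random without looking at the problem or the data. In the worst case, no tree with $2^Q$ leaves does better, already for shortest path problems. A loss of $\varepsilon$ per variable therefore takes $M^{\Theta(1/\varepsilon^2)}$ leaves, however large the instance. The upper bound holds for all Lipschitz objective values. Both bounds extend to arbitrary distributions, with a tight dependence on their distance from log-concavity.
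\end{abstract}

\section{Introduction}

\subsection{Motivation}

People who carry out optimized decisions often need to see why one decision was preferred to another. \citet{GH23} proposed to give them a small decision tree that inspects a few cost coefficients and returns a solution. \citet{GHMS24} let the leaves return \emph{meta-solutions} instead. Examples are a budget for each category of knapsack items, or a sequence of districts that a path has to visit. The user then fills in the details.

The objective value lost by following such a tree is called the \emph{cost of interpretability}. In the experiments of \citet{GHMS24}, trees with meta-solutions remain close to optimal as instances grow, while trees with single solutions deteriorate. It is not clear why this should hold in general. The value of a meta-solution is itself the optimum of a problem in all $n$ cost coefficients, and a shallow tree sees almost none of them. If the coefficients are independent, this value concentrates and there is little to decide. A tree is useful when they are correlated, and then concentration fails.

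We show that for log-concave scenario distributions, a few random queries restore concentration, whatever the optimization problem. The depth needed for a given loss per variable is proportional to the number of bits that describe a meta-solution, and it does not depend on the size of the instance.

\subsection{Related Literature}

\paragraph{Interpretable optimization.}
\citet{GH23} and \citet{GHMS24} give mixed-integer models, heuristics and hardness results for tree surrogates, and \citet{GHM24} study a robust variant. Trees that prescribe decisions also appear in \citet{ELM20} and \citet{BS21}. In $K$-adaptability \citep{BK17}, a short list of solutions is prepared, but the choice from the list is unrestricted. Prices of interpretability have been studied for prediction \citep{BDJM19,BCEMMT24} and clustering \citep{DFMR20}. We are not aware of an earlier general bound for feature-based surrogates.

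\paragraph{Approximation with few variables.}
The usual error bound for approximating a Lipschitz function of $n$ variables by a tree with $K$ leaves decays like $K^{-1/n}$ \citep[see, e.g.,][]{MGS20}. Dimension-free approximations of maxima of linear functions are known for product distributions \citep{FV16} and for Gaussians \citep{DNOS24,N26}. They use exponentially many variables in $1/\varepsilon$, and in the Gaussian case these variables are linear combinations of coordinates.

For dependent coordinates, the closest tool is the pinning lemma \citep{M08,RT12}. It states that fixing up to $Q$ random coordinates reduces the average squared covariance to $O(1/Q)$. Combining it directly with the recently proved Kannan--Lov\'asz--Simonovits (KLS) conjecture \citep[see][]{BKL26} would give a loss of order $nQ^{-1/4}\ln M$, using real-valued queries. We obtain the optimal order $nQ^{-1/2}\sqrt{\ln M}$ with yes/no queries, and we do not use the KLS theorem.

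\paragraph{Tools from information theory.}
Our proof builds on two known ideas. First, a log-concave vector is concentrated once it has been observed with Gaussian noise. This is the basis of stochastic localization \citep{E13}, in the interpretation of \citet{EM22}. Second, the ``less noisy'' order of \citet{KM77} is preserved under products, so a few exact coordinates can be more informative than all coordinates with noise \citep{S16,PW17}. We use the quadratic form of this order \citep{MP18}. \citet{BB20} used the same principle to replace nonadaptive noisy queries by exact ones for Boolean functions. They also point out that this replacement fails for tasks with many acceptable answers. Choosing a near-optimal meta-solution is such a task. We therefore transfer estimates of objective values, in a way that preserves exponentially small error terms.

\subsection{Contribution and Structure}

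We make three contributions.
(i) We show that a random symmetric tree nearly matches any optimization rule, including a black-box solver. The loss depends on the entropy of the rule's output (Theorem~\ref{th:upper}).
(ii) We prove matching lower bounds against all univariate trees with the same number of leaves. This determines the worst-case cost of interpretability in terms of the tree size, the number of meta-solutions, and the distance of the distribution from log-concavity (Theorem~\ref{th:tight}).
(iii) We show that such a tree can be learned from a number of scenarios that does not depend on the instance size (Corollary~\ref{cor:learn}).

Section~\ref{sec:setting} states the results and applies them to several problems and distributions. Section~\ref{sec:upper} proves the upper bound, and Section~\ref{sec:learn} treats learning from data. Section~\ref{sec:concl} concludes. The lower bounds are proved in Appendix~\ref{app:lower}.

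We write $[n]=\{1,\dots,n\}$ and $t_+=\max\{t,0\}$. Vectors are bold, $\|\cdot\|$ is the Euclidean norm, and constants hidden in $O(\cdot)$, $\Omega(\cdot)$ and $\Theta(\cdot)$ are universal.

\section{The Cost of Interpretability in the Feature-Based Framework}\label{sec:setting}

\subsection{Setting and Main Results}

An instance is described by a random vector $\pc$ of instance features in a box $B=\prod_{i\in[n]}[l_i,u_i]$. Let $w_i=u_i-l_i>0$, and let $W=\|\bm w\|$ be the diameter of $B$. There are $M\ge2$ meta-solutions, and $V_k(\pc)\in\R$ is the cost of using meta-solution $k$ in instance $\pc$. For a rule $T:B\to[M]$, the cost of interpretability under the expected-cost (Laplace) criterion is
\[
R(T)=\E\Big[V_{T(\pc)}(\pc)-\min_{k\in[M]}V_k(\pc)\Big].
\]
We assume that every $V_k$ is $L$-Lipschitz. Only differences of costs matter, so a common function may first be subtracted from all $V_k$.

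The main example is a \emph{binary problem}. Here $B=[0,1]^n$, a feasible set $\X\subseteq\{0,1\}^n$ is covered by nonempty meta-solutions $\X_1,\dots,\X_M\subseteq\X$, and $V_k(\pc)=\min_{\px\in\X_k}\pc^\top\px$. Then $\min_kV_k(\pc)$ is the true optimum. After subtracting $\frac12\sum_ic_i$, we may take $L=\sqrt n/2$ and $W=\sqrt n$.

All trees use queries of the form ``$c_i\le\tau$?''. A tree is \emph{symmetric} if all nodes at the same depth use the same query. A \emph{random query} chooses $i$ with probability $w_i^2/W^2$ and then $\tau$ uniformly in $[l_i,u_i]$. The \emph{random symmetric tree} $T_Q$ uses $Q\ge1$ independent random queries. Each of its leaves receives a meta-solution of minimum conditional expected cost.

A distribution is \emph{log-concave} if it has a density $e^{-\varphi}$ on some affine subspace, where $\varphi$ is convex and may take the value $+\infty$. This includes point masses, all Gaussians, and uniform distributions on convex uncertainty sets. The class is closed under affine maps and independent sums.

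To cover other distributions, we call $\pc$ \emph{$(\kappa,\rho)$-log-concave} if there are a random vector $\pz$ with law $\nu$, coupled with $\pc$, and a log-concave distribution $\mu$ on $\R^n$ with $\nu\ll\mu$ such that
\begin{equation}\label{eq:close}
\E\|\pc-\pz\|\le\rho
\qquad\text{and}\qquad
\E\Big[\ln\frac{d\nu}{d\mu}(\pz)\Big]\le\kappa .
\end{equation}
Every distribution on $B$ satisfies this for some $\kappa$ and $\rho$. The parameter $\rho$ accounts for effects such as rounding. The parameter $\kappa$ allows, for example, conditioning on an arbitrary event of probability $e^{-\kappa}$.

\begin{theorem}\label{th:upper}
Let $\pc$ be $(\kappa,\rho)$-log-concave. Let $a:B\to[M]$ be any measurable rule, and let $H\le\ln M$ be the entropy of $a(\pc)$ in nats. Then
\[
\E\big[V_{T_Q(\pc)}(\pc)\big]\le\E\big[V_{a(\pc)}(\pc)\big]
+LW\,\frac{3\sqrt H+2\sqrt\kappa+5}{\sqrt Q}+6L\rho,
\]
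where the expectation is also taken over the queries. In particular, for log-concave $\pc$,
\[
\E R(T_Q)\le LW\,\frac{3\sqrt{\ln M}+5}{\sqrt Q}.
\]
\end{theorem}

Each term of this bound is necessary. Define
\[
\Gamma(n,M,Q,\kappa,\delta)=\sup\ \inf_T R(T).
\]
The supremum is over all binary problems with $n$ variables and at most $M$ meta-solutions, and over all $(\kappa,\delta\sqrt n)$-log-concave cost vectors. The infimum is over all trees with at most $2^Q$ leaves. These trees may have any shape and may depend on the problem and the distribution.

\begin{theorem}\label{th:tight}
There is a universal constant $C_0$ such that for all integers $M\ge2$, $Q\ge1$, $n\ge C_0Q$, and all $\kappa,\delta\ge0$,
\[
\Gamma(n,M,Q,\kappa,\delta)=\Theta\left(n\cdot\min\left\{1,\ \sqrt{\frac{\ln M+\kappa}{Q}}+\delta\right\}\right).
\]
The upper bound is attained by $T_Q$ in expectation. For $\kappa=\delta=0$, the lower bound holds for all $n\ge20Q$, on shortest path problems whose meta-solutions are sequences of districts.
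\end{theorem}

Consider log-concave costs, small $\varepsilon$, and large $n$. Then $M^{\Theta(1/\varepsilon^2)}$ leaves are necessary and sufficient to guarantee $R(T)\le\varepsilon n$. The case $\delta=1$ shows that some assumption on the distribution is needed. Without one, even two meta-solutions can require $2^{\Omega(n)}$ leaves.

\subsection{Scope of the Results}

\paragraph{Knapsack.}
Consider $n$ items in $F$ categories, with weights at least $1$, capacity $C$, and log-concave profits in $[0,1]^n$. Use as meta-solutions all feasible vectors of category budgets that are multiples of $C/Q$. There are at most $(Q+1)^F$ of them. Rounding down the budgets of an optimal packing removes at most $C/Q+1$ items per category. By Theorem~\ref{th:upper}, applied to the negated profits, the expected loss against the true optimum is at most
\[
n\,\frac{3\sqrt{F\ln(Q+1)}+5}{2\sqrt Q}+F\Big(\frac CQ+1\Big).
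\]
If $C$ and the optimum grow linearly in $n$ and $F$ is fixed, a constant depth thus gives any desired relative error on all large instances.

Trees with single packings cannot achieve this. Take even $n$, unit weights, $C=n/2$, and independent uniform profits. The expected optimum is $\sum_{j=n/2+1}^nj/(n+1)\ge n/3$. By Lemma~\ref{lem:var} with $m=1$, a tree with $2^Q$ leaves earns at most $n/4+\sqrt{nQ}/4$. It therefore loses at least $n/24$ whenever $Q\le n/36$.

\paragraph{Shortest path.}
Consider a graph with $n$ edges, $F$ districts, and log-concave costs in $[1,2]^n$. Suppose that all $s$-$t$-paths have at most $r$ edges and district sequences of length at most $\Delta$. Then $L\le\sqrt r$ and $\ln M\le\Delta\ln(F+1)$. Depth $O\big(\frac nr\,\Delta\ln(F+1)/\varepsilon^2\big)$ gives a loss of at most $\varepsilon r$. The factor $n/r$ appears because the loss is now measured against the path length.

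\paragraph{Suboptimal users.}
\citet{GHMS24} ask what happens if the user picks a random or a worst-case solution from $\X_k$. If the random choice follows a fixed distribution on $\X_k$, both models give functions $V_k$ with the same Lipschitz bound as before. Theorem~\ref{th:upper} then compares the tree with the best possible advice for that user.

\paragraph{Other distributions.}
Theorem~\ref{th:upper} also gives dimension-free bounds for several other common scenario models. Part~(a) below includes $d+1$ base scenarios with additive log-concave noise. Part~(c) includes every Gaussian copula with continuous marginals on $[0,1]$.

\begin{corollary}\label{cor:other}
In each of the following cases, some symmetric tree $T$ of depth $Q$ satisfies the stated bound.
\begin{enumerate}
\item[(a)] Let $\pc=\bm\theta+\bm\xi\in B$, where $\bm\xi$ is log-concave, and $\bm\theta$ is independent of $\bm\xi$ with an arbitrary law on a $d$-dimensional affine subspace. Then
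$R(T)=O\big(LW\sqrt{(\ln M+d\ln(2Q))/Q}\big)$.
\item[(b)] Let $\pc$ be log-concave on $\R^n$, possibly unbounded, with $S^2=\sum_i\Var c_i$, and let all $V_k$ be $L$-Lipschitz on $\R^n$. Then
$R(T)=O\big(LS\ln(2Q)\sqrt{(\ln M)/Q}\big)$.
\item[(c)] In a binary problem, let $c_i=g_i(z_i)$, where $\pz$ is log-concave with unit variances and each $g_i:\R\to[0,1]$ is strictly increasing. Then
$R(T)=O\big(n\,(\ln^2(2Q)\ln M/Q)^{1/4}\big)$.
\end{enumerate}
\end{corollary}

\begin{proof}
We use that a real log-concave variable $Z$ with mean $0$ and variance $1$ has density at most $1$ and satisfies $\PP(|Z|>t)\le e^{1-t}$ \citep[Section~5]{LV07}.

(a) Let $\rho=W/\sqrt Q$. Let $\bm u$ be independent and uniform on the $d$-dimensional unit ball parallel to the subspace, and put $\pz=\pc+\rho\bm u$. The support of $\bm\theta$ has diameter at most $W$. Hence the law of $\bm\theta+\rho\bm u$ is at most $(1+W/\rho)^d$ times the uniform law on a $d$-dimensional ball of radius $W+\rho$. Adding $\bm\xi$ to both shows that \eqref{eq:close} holds with $\kappa=d\ln(1+\sqrt Q)$. Apply Theorem~\ref{th:upper}.

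(b) Ignore constant coordinates. Clip each other coordinate at $t=1+\ln(2Q)$ standard deviations from its mean, and call the result $\pc'$. The tail bound gives $\E\|\pc-\pc'\|^2\le2e^{1-t}S^2=S^2/Q$. Apply Theorem~\ref{th:upper} to $\pc'$ with $W=2tS$, $\kappa=0$ and $\rho=S/\sqrt Q$. Almost surely all thresholds are interior, so $\pc$ and $\pc'$ reach the same leaf. Returning to $\pc$ adds at most $2L\rho$.

(c) For $\eta>0$, the function $\tilde g_i(t)=\frac1\eta\int_0^\eta g_i(t+s)\,ds$ is $(1/\eta)$-Lipschitz, and $\int|\tilde g_i-g_i|\le\eta/2$. Each function $V_k-\min_jV_j$ is $1$-Lipschitz in the $\ell_1$-norm. Replacing every $g_i$ by $\tilde g_i$ in the costs therefore changes $R(T)$ by at most $n\eta/2$. Apply (b) to the new costs as functions of $\pz$, with $L=\sqrt n/(2\eta)$ and $S=\sqrt n$. Then choose $\eta^2=\ln(2Q)\sqrt{(\ln M)/Q}$. Finally, the query $z_i\le\tau$ is equivalent to $c_i\le g_i(\tau)$.
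\end{proof}

\section{Analysis of Random Symmetric Trees}\label{sec:upper}

We compare the tree with an observer who sees $\pc+\sigma\pG$, where $\pG$ is a standard Gaussian vector. Section~\ref{sec:compare} shows that the tree estimates any quantity about as well as this observer, if $\sigma$ is of order $W/\sqrt Q$. This holds for every distribution on $B$. Section~\ref{sec:estimate} uses log-concavity to show that the observer can estimate each $V_k(\pc)$ up to an error of order $L\sigma$. Section~\ref{sec:assign} turns the estimates into leaf labels.

Throughout, queries and Gaussian noise are independent of all other random variables. For an observation $O$, let $\mmse(U\mid O)=\E\Var(U\mid O)$. This is the least mean squared error of an estimate of $U$ from $O$.

\subsection{Threshold Queries and Noisy Observations}\label{sec:compare}

For a standard Gaussian variable $G$ and $t>0$, put
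\[
\omega(t)=\E\Big[(|G|+\sqrt t)^2\exp\big(\tfrac32\sqrt t\,|G|+\tfrac t8\big)\Big].
\]
By dominated convergence, $\omega(t)\to1$ as $t\to0$.

\begin{lemma}\label{lem:one}
Let $x\in[-\frac12,\frac12]$ and a bounded variable $U$ have any joint law. Let $A$ consist of a $\mathrm{Poisson}(s)$ number of independent uniform thresholds $\tau\in[-\frac12,\frac12]$, together with the answers $\one\{x>\tau\}$. Let $Y=\sqrt t\,x+G$. If $t\,\omega(t)\le4(1-e^{-s})$, then $\mmse(U\mid A)\le\mmse(U\mid Y)$.
\end{lemma}

\begin{proof}
Assume that $\E U=0$. Put $\gamma(\tau)=\E[U\one\{x>\tau\}]$ and $I=\int_{-1/2}^{1/2}\gamma(\tau)^2d\tau$. For fixed $\tau$ with $p=\PP(x>\tau)\in(0,1)$,
\[
\Var\E\big[U\mid\one\{x>\tau\}\big]=\frac{\gamma(\tau)^2}{p(1-p)}\ge4\gamma(\tau)^2 .
\]
If $p\in\{0,1\}$, then $\gamma(\tau)=0$. Using only the first threshold of $A$, if there is one, we obtain
\[
\Var\E[U\mid A]\ge4(1-e^{-s})I .
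\]

Given $x$, the density of $Y$ relative to the standard Gaussian density $\phi$ is $\Lambda(x,y)=\exp(\sqrt t\,xy-tx^2/2)$. By Bayes' formula,
\[
\Var\E[U\mid Y]=\int\frac{\big(\E[U\Lambda(x,y)]\big)^2}{\E\Lambda(x,y)}\,\phi(y)\,dy .
\]
Since $\E U=0$, we have $\E[U\Lambda(x,y)]=\int_{-1/2}^{1/2}\partial_\tau\Lambda(\tau,y)\,\gamma(\tau)\,d\tau$. For $|\tau|\le\frac12$,
\[
|\partial_\tau\Lambda(\tau,y)|\le\sqrt t\,(|y|+\sqrt t)\,e^{\sqrt t|y|/2}
\qquad\text{and}\qquad
\Lambda(\tau,y)\ge e^{-\sqrt t|y|/2-t/8}.
\]
The Cauchy--Schwarz inequality now gives $\Var\E[U\mid Y]\le t\,\omega(t)I$. The claim follows from $\mmse(U\mid O)=\Var U-\Var\E[U\mid O]$.
\end{proof}

Let the \emph{transcript} $\T$ consist of $\tilde Q\sim\mathrm{Poisson}(Q)$ independent random queries and their answers on $\pc$. For the rest of this section, fix
\[
\sigma>\frac{W}{2\sqrt Q}.
\]

\begin{lemma}\label{lem:all}
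Let $\pc\in B$ and a bounded variable $U$ have any joint law. Then
\[
\mmse(U\mid\T)\le\mmse(U\mid\pc+\sigma\pG).
\]
\end{lemma}

\begin{proof}
Let $x_i=(c_i-l_i)/w_i-\frac12$, $s_i=Qw_i^2/W^2$, and $t_i=w_i^2/\sigma^2$. Then $t_i<4s_i$. For a sufficiently large integer $r$, we therefore have
\[
(t_i/r)\,\omega(t_i/r)\le4(1-e^{-s_i/r})\qquad\text{for all }i\in[n].
\]
Give each query an independent uniform label $j\in[r]$. This adds no information about $U$. By Poisson thinning, $\T$ splits into observations $A_{ij}$ with independent thresholds, where $A_{ij}$ consists of $\mathrm{Poisson}(s_i/r)$ queries on $x_i$. Also let $Y_{ij}=\sqrt{t_i/r}\,x_i+G_{ij}$, with independent standard Gaussians $G_{ij}$.

Replace the $A_{ij}$ by the $Y_{ij}$ one at a time. In the step for $(i,j)$, condition on the other $nr-1$ current observations. This changes the joint law of $(x_i,U)$. The thresholds of $A_{ij}$ and the noise $G_{ij}$ keep their laws and remain independent of $(x_i,U)$. Lemma~\ref{lem:one} holds for every joint law, so the replacement does not decrease the $\mmse$. After all steps, $\mmse(U\mid\T)\le\mmse(U\mid(Y_{ij})_{i,j})$.

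Finally, the vector with entries $\frac{l_i+u_i}2+\frac{\sigma}{\sqrt r}\sum_jY_{ij}$ is a function of $(Y_{ij})_{i,j}$ and has the form $\pc+\sigma\pG$.
\end{proof}

Mean squared errors alone would lead to a factor $\sqrt M$ in Theorem~\ref{th:upper}. To obtain $\sqrt{\ln M}$, we transfer the part of the error that exceeds a tolerance. The tolerance may itself be random.

\begin{lemma}\label{lem:interval}
Let $\pc\in B$ and a random compact interval $J=[\alpha,\beta]$ have any joint law. There is an estimate $\hat v$, depending only on $\T$, such that for every measurable $g:\R^n\to\R$,
\[
\E\dist(\hat v,J)\le2\,\E\dist\big(g(\pc+\sigma\pG),J\big).
\]
\end{lemma}

\begin{proof}
For every real $v$,
\begin{equation}\label{eq:layer}
\dist(v,J)=\int\big(\one\{v\le s<\alpha\}+\one\{\beta<s<v\}\big)\,ds .
\end{equation}
Let $P_+(s)=\PP(\alpha>s\mid\T)$ and $P_-(s)=\PP(\beta<s\mid\T)$. The difference $P_+-P_-$ is nonincreasing, with limits $1$ and $-1$. Put $\hat v=\sup\{s:P_+(s)>P_-(s)\}$. By \eqref{eq:layer},
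\[
\E\dist(\hat v,J)=\int\E\min\{P_+(s),P_-(s)\}\,ds .
\]

Fix $s$, and let $E_s$ be the union of the disjoint events $\{\alpha>s\}$ and $\{\beta<s\}$. We may assume that $\PP(E_s)>0$. Apply Lemma~\ref{lem:all} to $U=\one\{\alpha>s\}$ under the law conditioned on $E_s$. Under this law, the conditional mean of $U$ given $\T$ is $\pi=P_+(s)/(P_+(s)+P_-(s))$. Write $\tilde v=g(\pc+\sigma\pG)$, and use $\one\{\tilde v>s\}$ as the observer's estimate of $U$. Since $\min\{\pi,1-\pi\}\le2\pi(1-\pi)$,
\begin{align*}
\E\min\{P_+(s),P_-(s)\}
&\le2\,\PP(E_s)\,\E[\pi(1-\pi)\mid E_s]\\
&\le2\,\PP(E_s)\,\E\big[(U-\one\{\tilde v>s\})^2\mid E_s\big]\\
&=2\,\PP(\tilde v\le s<\alpha)+2\,\PP(\beta<s<\tilde v).
\end{align*}
Integrating over $s$ and using \eqref{eq:layer} proves the claim.
\end{proof}

\subsection{Estimating the Cost of a Meta-Solution}\label{sec:estimate}

We use a classical consequence of the Bakry--\'Emery criterion and Herbst's argument; see \citet{BL00} and \citet[Chapter~5]{L01}. Let $\mu$ be log-concave, and let $\mu_{\bm y}$ be the probability measure proportional to $\exp(-\|\px-\bm y\|^2/(2\sigma^2))\,\mu(d\px)$. Then for every $1$-Lipschitz $f$ and every real $\theta$,
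\begin{equation}\label{eq:herbst}
\int\exp\Big(\theta\big(f-\textstyle\int f\,d\mu_{\bm y}\big)\Big)\,d\mu_{\bm y}\le e^{\theta^2\sigma^2/2}.
\end{equation}
Moreover, $\Var_{\mu_{\bm y}}f\le\sigma^2\int\|\nabla f\|^2d\mu_{\bm y}$ for smooth $f$. If $\mu$ lives on a proper affine subspace, these facts are applied within that subspace.

Now let $\pz$, $\nu$ and $\mu$ be as in \eqref{eq:close}, and put $h=\ln\frac{d\nu}{d\mu}(\pz)$. Since $t\ln(1/t)\le1/e$, we have $\E(-h)_+\le1/e$ and hence $\E h_+\le\kappa+1/e$. For $p\in(0,1]$, define the random tolerance
\[
\lambda(p)=2\|\pc-\pz\|+2\sigma\sqrt{h_+}+\sigma\sqrt{8\ln(1/p)} .
\]

\begin{lemma}\label{lem:gauss}
For every $1$-Lipschitz $f:\R^n\to\R$, there is a measurable $g$ such that for all $p\in(0,1]$,
\[
\E\big(|f(\pz)-g(\pc+\sigma\pG)|-\lambda(p)\big)_+\le\tfrac32\,\sigma p .
\]
\end{lemma}

\begin{proof}
Let $g(\bm y)=\int f\,d\mu_{\bm y}$ and
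\[
\Psi(\px)=\E_{\pG}\exp\Big(\frac{(f(\px)-g(\px+\sigma\pG))^2}{4\sigma^2}\Big).
\]
Averaging \eqref{eq:herbst} over a centered Gaussian $\theta$ of variance $1/(2\sigma^2)$ gives
\[
\int\exp\Big(\frac{(f-g(\bm y))^2}{4\sigma^2}\Big)\,d\mu_{\bm y}\le\sqrt2 .
\]
For $\px\sim\mu$, the measure $\mu_{\bm y}$ is the law of $\px$ given $\px+\sigma\pG=\bm y$. Therefore $\int\Psi\,d\mu\le\sqrt2$.

Put $\zeta=|f(\pz)-g(\pc+\sigma\pG)|/\sigma$ and $\bm v=(\pc-\pz)/\sigma$. For fixed $\bm v$ and any function $\psi\ge0$, the Cauchy--Schwarz inequality gives
\[
\E\psi(\pG+\bm v)=\E\big[\psi(\pG)\,e^{\bm v^\top\pG-\|\bm v\|^2/2}\big]\le e^{\|\bm v\|^2/2}\sqrt{\E\psi(\pG)^2}.
\]
Hence $\E[e^{\zeta^2/8}\mid\pc,\pz]\le e^{\|\bm v\|^2/2}\sqrt{\Psi(\pz)}$. It follows that
\begin{equation}\label{eq:moment}
\E\exp\Big(\frac{\zeta^2}8-\frac{\|\bm v\|^2}2-\frac h2\Big)
\le\E\sqrt{\Psi(\pz)e^{-h}}
\le\Big(\int\Psi\,d\mu\Big)^{1/2}\le2^{1/4}.
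\end{equation}
Let $t=\lambda(p)/\sigma$. Then $t^2/8\ge\|\bm v\|^2/2+h/2+\ln(1/p)$. Since $x\le2e^{-1/2}e^{x^2/8}$ for all $x\ge0$,
\[
(\zeta-t)_+\le\sqrt{(\zeta^2-t^2)_+}\le2e^{-1/2}e^{(\zeta^2-t^2)/8}.
\]
By \eqref{eq:moment}, $\E(\zeta-t)_+\le2^{5/4}e^{-1/2}p\le\frac32p$.
\end{proof}

\subsection{Assigning Meta-Solutions to Leaves}\label{sec:assign}

\begin{proof}[Proof of Theorem~\ref{th:upper}]
By scaling, assume that $L=1$. Extend each $V_k$ to $\R^n$ by composing it with the projection onto $B$. Let $p_k=\PP(a(\pc)=k)$, and consider only indices $k$ with $p_k>0$. Define
\[
J_k=\big[V_k(\pz)-\lambda(p_k),\ V_k(\pz)+\lambda(p_k)\big].
\]
By Lemmas~\ref{lem:interval} and~\ref{lem:gauss}, there are estimates $\hat v_k$, depending only on $\T$, such that $e_k=\dist(\hat v_k,J_k)$ satisfies $\E e_k\le3\sigma p_k$. Thus $\E\sum_ke_k\le3\sigma$.

Put $q_k=\sigma\sqrt{8\ln(1/p_k)}$ and $D=3\|\pc-\pz\|+2\sigma\sqrt{h_+}$. Since $|V_k(\pc)-V_k(\pz)|\le\|\pc-\pz\|$,
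\[
|\hat v_k-V_k(\pc)|\le q_k+D+e_k .
\]
Let $\hat k$ minimize $\hat v_k+q_k$. This choice depends only on $\T$. If $\hat k\ne k:=a(\pc)$, then
\[
V_{\hat k}(\pc)\le\hat v_{\hat k}+q_{\hat k}+D+e_{\hat k}
\le\hat v_k+q_k+D+e_{\hat k}
\le V_k(\pc)+2q_k+2D+e_k+e_{\hat k}.
\]
In all cases, therefore,
\begin{equation}\label{eq:pointwise}
V_{\hat k}(\pc)-V_{a(\pc)}(\pc)\le2q_{a(\pc)}+2D+\sum_je_j .
\end{equation}
Jensen's inequality gives $\E q_{a(\pc)}\le\sigma\sqrt{8H}$ and $\E D\le3\rho+2\sigma\sqrt{\kappa+1/e}$.

It remains to fix the number of queries. Since $Q$ is an integer, $\PP(\tilde Q\le Q)\ge\frac12$ \citep{T55}. Condition on $\tilde Q\le Q$. This leaves the law of $(\pc,\pz)$ unchanged and at most doubles $\E\sum_je_j$. Append $Q-\tilde Q$ further random queries, so that there are exactly $Q$ independent ones. Given $\tilde Q$ and the queries, $\hat k$ is constant on each leaf of the resulting symmetric tree. The optimal labels of $T_Q$ are at least as good. Hence \eqref{eq:pointwise} yields
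\[
\E\big[V_{T_Q(\pc)}(\pc)-V_{a(\pc)}(\pc)\big]\le2\sigma\Big(\sqrt{8H}+2\sqrt{\kappa+1/e}+3\Big)+6\rho .
\]
Let $\sigma$ decrease to $W/(2\sqrt Q)$, and use $\sqrt8\le3$ and $2/\sqrt e+3\le5$. The second claim follows by letting $a(\pc)$ be a best meta-solution for $\pc$.
\end{proof}

The same argument gives a Poincar\'e inequality for the leaves, which may be useful beyond optimization.

\begin{corollary}
Let $\pc$ be log-concave on $B$. For every smooth $f$, the leaves of $T_Q$ satisfy
\[
\E\Var\big(f(\pc)\mid\text{queries},\ \text{leaf}\big)\le\frac{W^2}{2Q}\,\E\|\nabla f(\pc)\|^2 .
\]
\end{corollary}

\begin{proof}
Lemma~\ref{lem:all} and the variance bound after \eqref{eq:herbst} give $\mmse(f(\pc)\mid\T)\le\sigma^2\E\|\nabla f(\pc)\|^2$. Conditioning on $\tilde Q\le Q$ at most doubles the left-hand side, and further queries do not increase it. Let $\sigma$ decrease to $W/(2\sqrt Q)$.
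\end{proof}

\section{Learning the Tree from Scenarios}\label{sec:learn}

The queries of $T_Q$ depend only on the box, so training data is needed only for the labels. Given $N$ independent training scenarios, we proceed as follows.
\begin{enumerate}
\item Draw $Q$ random queries and route the scenarios to the leaves.
\item Label each leaf with a meta-solution of minimum total cost on its scenarios. Label empty leaves arbitrarily.
\end{enumerate}
The second step solves the best single meta-solution problem of \citet{GHMS24} once per leaf. There is no search over splits.

\begin{corollary}\label{cor:learn}
For a binary problem with log-concave costs, the resulting tree $\hat T$ satisfies
\[
\E R(\hat T)\le n\left(\frac{3\sqrt{\ln M}+5}{2\sqrt Q}+\sqrt{\frac{2^Q\ln M}{2N}}\right).
\]
For $\varepsilon\in(0,1)$, an expected loss of at most $\varepsilon n$ is thus reached with $M^{O(1/\varepsilon^2)}$ scenarios and evaluations of the functions $V_k$.
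\end{corollary}

\begin{proof}
Fix the queries. There are at most $M^{2^Q}$ labelings, and each has costs in $[0,n]$. The expected excess cost of the empirically best labeling over $T_Q$ is at most the expected maximum, over all labelings, of true minus empirical mean cost. By Hoeffding's lemma and the maximal inequality for subgaussian variables, this is at most $n\sqrt{2^Q\ln M/(2N)}$. Add the bound of Theorem~\ref{th:upper}. For the last claim, take $Q=\lceil(3\sqrt{\ln M}+5)^2/\varepsilon^2\rceil$ and $N=\lceil2^{Q+1}\ln M/\varepsilon^2\rceil$. The procedure uses $NM$ evaluations.
\end{proof}

\section{Discussion and Conclusion}\label{sec:concl}

We determined the worst-case cost of interpretability of feature-based tree surrogates up to constant factors. For log-concave scenarios and a loss of $\varepsilon$ per variable, each bit in the description of a meta-solution costs $\Theta(1/\varepsilon^2)$ queries. A single solution may take $n$ bits to describe, while a few budgets or districts take far fewer. This gives a reason why feature-based trees scale to large instances when solution-based trees do not. For a decision-maker, it means that the granularity of the solution features governs how large the explanation must be.

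These are worst-case statements. The trees they require are much deeper than the depth-two trees used in experiments, and optimized splits can do far better than random ones on a particular instance. Theorem~\ref{th:tight} shows that a guarantee of smaller order must use further structure of the problem or the data.

Several questions remain. We do not know whether the logarithmic factor in Corollary~\ref{cor:other}(b) or the exponent in Corollary~\ref{cor:other}(c) can be improved. Our lower bounds use dense solutions and leave room for better bounds when solutions are sparse. It would also be useful to know how much is gained by queries on problem-specific linear combinations of the costs.

\appendix

\section{Lower Bounds}\label{app:lower}

We prove Theorem~\ref{th:tight}. The upper bound follows from Theorem~\ref{th:upper} with $L=\sqrt n/2$, $W=\sqrt n$ and $\rho=\delta\sqrt n$, together with the trivial bound $R(T)\le n$. For the lower bound, it suffices to show that $\Gamma/n$ is at least a constant multiple of each of
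\[
\min\big\{1,\sqrt{(\ln M)/Q}\big\},\qquad\min\big\{1,\sqrt{\kappa/Q}\big\},\qquad\min\{1,\delta\}.
\]
Throughout, $T$ is an arbitrary tree with at most $2^Q$ leaves.

\subsection{A Family of Shortest Path Instances}

The graph consists of $F$ stages in series. Each stage has two parallel routes with $r$ edges each. Edges of the first route have cost $\frac12-\xi_e$, where $|\xi_e|\le\frac12$. Edges of the second route have cost $\frac12$. If $2Fr<n$, we add dead-end edges of constant cost.

A path corresponds to a vector $\bm s\in\{\pm1\}^F$, where $s_f=1$ means that the first route is used in stage $f$. Let $\Xi_f$ be the sum of the $\xi_e$ in stage $f$, and let $b_f$ be its sign. Then $\bm b$ is a shortest path, and the additional cost of $\bm s$ is
\begin{equation}\label{eq:excess}
\sum_{f:\,s_f\ne b_f}|\Xi_f|=\frac12\sum_{f\in[F]}\big(|\Xi_f|-s_f\Xi_f\big).
\end{equation}

In the \emph{uniform model} with parameters $F$ and $m$, we assume that $n\ge2Fm$ and put
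\[
\ell=\lfloor n/(2Fm)\rfloor\ge n/(4Fm),\qquad r=\ell m .
\]
Each first route is divided into $m$ groups of $\ell$ edges. On group $j$ of stage $f$, all $\xi_e$ equal $u_{fj}$, where the $u_{fj}$ are independent and uniform on $[-\frac12,\frac12]$. The cost vector is an affine image of a uniform distribution on a cube, so it is log-concave. We have $\Xi_f=\ell Z_f$ with $Z_f=\sum_ju_{fj}$.

Every node of $T$ corresponds to a box in the variables $u_{fj}$. Given the node, these variables are independent and uniform on subintervals. The next lemma is a variant of an inequality of \citet{OS07} for Boolean decision trees.

\begin{lemma}\label{lem:var}
Let $\bar Z_f=\E[Z_f\mid\text{leaf}]$. Then $\sum_f\E\bar Z_f^2\le Q/16$ and $\sum_f\E|\bar Z_f|\le\sqrt{FQ}/4$.
\end{lemma}

\begin{proof}
The vector $(\E[Z_f\mid\text{node}])_{f\in[F]}$ is a martingale along the tree and starts at zero. Consider a query whose answers have conditional probabilities $p$ and $1-p$, with $0<p<1$. It changes one entry of this vector, and the two new values differ by at most $\frac12$. The increment therefore has variance at most $p(1-p)/4\le h_2(p)/16$, where $h_2(p)\ge4p(1-p)$ is the binary entropy in bits. By the chain rule, the sum of the $h_2(p)$ over all nodes, weighted by the node probabilities, is the entropy of the leaf. This is at most $Q$ bits. The second bound follows by Cauchy--Schwarz.
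\end{proof}

\subsection{Dependence on the Number of Meta-Solutions}

Use the uniform model with $F=\min\{\lfloor\log_2M\rfloor,Q\}$ and $m=\lceil9Q/F\rceil\le10Q/F$. This is possible for $n\ge20Q$. Let each junction node form a district, and let the inner nodes of each route form a district. There are $2^F\le M$ district sequences, one for each path.

We have $\E Z_f^2=m/12$ and $\E Z_f^4\le3(\E Z_f^2)^2$. H\"older's inequality gives
\[
\E|Z_f|\ge\frac{(\E Z_f^2)^{3/2}}{(\E Z_f^4)^{1/2}}\ge\frac{\sqrt m}6 .
\]
The path $\bm s$ chosen by $T$ depends only on the leaf, so $\E[s_fZ_f]\le\E|\bar Z_f|$. By \eqref{eq:excess}, Lemma~\ref{lem:var}, and $Q\le Fm/9$,
\[
R(T)\ge\frac\ell2\Big(\frac{F\sqrt m}6-\frac{\sqrt{FQ}}4\Big)
\ge\frac{\ell F\sqrt m}{24}\ge\frac n{96\sqrt m}\ge\frac n{304}\sqrt{\frac FQ}.
\]
This proves the first of the three bounds and the last sentence of Theorem~\ref{th:tight}.

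\subsection{Dependence on the Distribution}

The remaining bounds use only two meta-solutions. We take them from a code with large dual distance, a standard source of query lower bounds \citep[see, e.g.,][]{BHR05}.

Identify $\{\pm1\}^F$ with $\mathbb F_2^F$. A Hamming ball of radius $F/10$ has at most $2^{h_2(0.1)F}\le2^{0.47F}$ points. Let $\mathcal C$ be an inclusion-maximal linear code whose nonzero words all have weight greater than $F/10$. By maximality, the balls of radius $F/10$ around its words cover the space, so $|\mathcal C|\ge2^{0.53F}$. Its dual code $\mathcal A_1$ has at most $2^{0.47F}$ words, so the balls around these do not cover the space. Hence $\mathcal A_1$ has a coset $\mathcal A_2$ at Hamming distance greater than $F/10$ from $\mathcal A_1$.

Let the feasible solutions be the paths in $\mathcal A_1\cup\mathcal A_2$, and let $\mathcal A_1$ and $\mathcal A_2$ be the meta-solutions.

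\begin{lemma}\label{lem:code}
Suppose that under a cost distribution $\PP$, the vector $\bm b$ is uniform on $\{\pm1\}^F$. Suppose also that, given the leaf of $T$, the $b_f$ are independent with means $\beta_f$, and that $\E\sum_f|\beta_f|\le F/200$. Let $\PP'$ be $\PP$ conditioned on $\bm b\in\mathcal A_1\cup\mathcal A_2$. Then under $\PP'$, with probability at least $1/8$, the meta-solution chosen by $T$ does not contain $\bm b$.
\end{lemma}

\begin{proof}
Call a leaf \emph{uninformed} if $\sum_f|\beta_f|\le F/100$. By Markov's inequality, these leaves have total $\PP$-probability at least $\frac12$. Regard the words of $\mathcal C$ as subsets $S\subseteq[F]$. For $k\in\{1,2\}$ and any $\bm a\in\mathcal A_k$,
\[
\one\{\bm b\in\mathcal A_k\}=\frac1{|\mathcal C|}\sum_{S\in\mathcal C}\prod_{f\in S}a_fb_f .
\]
For an uninformed leaf, independence and $j!\ge(j/e)^j$ give
\[
\frac{\PP(\bm b\in\mathcal A_k\mid\text{leaf})}{\PP(\bm b\in\mathcal A_k)}
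=\sum_{S\in\mathcal C}\prod_{f\in S}a_f\beta_f
\ge1-\sum_{j>F/10}\frac{(F/100)^j}{j!}
\ge1-\sum_{j\ge1}\Big(\frac e{10}\Big)^j\ge\frac12 .
\]
Apply this to the index $k$ that the leaf does not choose. Since $\mathcal A_1$ and $\mathcal A_2$ are equally likely, $\PP'(\text{leaf},\ \bm b\in\mathcal A_k)\ge\frac14\PP(\text{leaf})$. Summing over the uninformed leaves proves the claim.
\end{proof}

\paragraph{The parameter $\kappa$.}
If $\kappa<1$, the required bound follows from the previous subsection. Otherwise, let $\theta=1/3000$, and use the uniform model with $F=\min\{\lfloor\kappa\rfloor,Q\}$ and $m=\lceil100Q/(\theta^2F)\rceil$. This is possible if $C_0$ is large enough.

The variable $Z_f$ is log-concave with variance $m/12$, so its density is at most $\sqrt{12/m}$. Hence
\begin{equation}\label{eq:small}
\PP\big(|Z_f|\le\theta\sqrt m\big)\le7\theta .
\end{equation}
Given the leaf, the $Z_f$ are independent, and each is symmetric about $\bar Z_f$. By this symmetry, $|\beta_f|\le\PP(|Z_f|\le2|\bar Z_f|\mid\text{leaf})$. Using \eqref{eq:small}, Markov's inequality and Lemma~\ref{lem:var}, we obtain
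\[
\E\sum_f|\beta_f|\le\sum_f\Big(7\theta+\PP\big(2|\bar Z_f|>\theta\sqrt m\big)\Big)
\le7\theta F+\frac Q{4\theta^2m}\le\frac F{200}.
\]
Thus Lemma~\ref{lem:code} applies.

Take $\PP'$ as the cost distribution. It arises from a log-concave distribution by conditioning on an event of probability at least $2^{-F}$, so it is $(\kappa,0)$-log-concave. Under $\PP$, the absolute values $|Z_f|$ are independent of $\bm b$, so \eqref{eq:small} also holds under $\PP'$. The probability that more than $F/20$ stages have $|Z_f|\le\theta\sqrt m$ is therefore at most $140\theta\le1/16$.

With probability at least $1/16$, this does not happen and $T$ chooses the meta-solution that does not contain $\bm b$. Every path in that meta-solution differs from $\bm b$ in more than $F/10$ stages, and at least $F/20$ of these have $|Z_f|>\theta\sqrt m$. By \eqref{eq:excess},
\[
R(T)\ge\frac1{16}\cdot\frac F{20}\cdot\ell\theta\sqrt m\ge\frac{\theta n}{1280\sqrt m}=\Omega\big(n\sqrt{F/Q}\big).
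\]

\paragraph{The parameter $\delta$.}
Assume that $\delta>0$. Let $\eta=\min\{\delta,\frac12\}$, $F=\lfloor n/2\rfloor$ and $r=1$. Under $\PP$, let $\bm b$ be uniform and put $\Xi_f=\eta b_f$. Each leaf fixes some of the signs and leaves the others independent and uniform. Thus $\sum_f|\beta_f|$ is the number of fixed signs. Its expectation is the entropy of the leaf in bits, which is at most $Q\le F/200$ if $C_0$ is large enough. Lemma~\ref{lem:code} applies again.

Under $\PP'$, the cost vector is within distance $\eta\sqrt F\le\delta\sqrt n$ of a constant vector, so it is $(0,\delta\sqrt n)$-log-concave. By \eqref{eq:excess},
\[
R(T)\ge\frac18\cdot\frac{\eta F}{10}=\Omega\big(n\min\{1,\delta\}\big).
\]
This completes the proof of Theorem~\ref{th:tight}. \qed

\begin{thebibliography}{99}\small

\bibitem[Ben-David and Blais(2020)]{BB20}
S.~Ben-David and E.~Blais. A tight composition theorem for the randomized query complexity of partial functions. In \emph{FOCS}, 2020. arXiv:2002.10809.

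\bibitem[Ben-Sasson et~al.(2005)]{BHR05}
E.~Ben-Sasson, P.~Harsha, and S.~Raskhodnikova. Some 3CNF properties are hard to test. \emph{SIAM Journal on Computing}, 35, 2005.

\bibitem[Bertsimas et~al.(2019)]{BDJM19}
D.~Bertsimas, A.~Delarue, P.~Jaillet, and S.~Martin. The price of interpretability. arXiv:1907.03419, 2019.

\bibitem[Bertsimas and Stellato(2021)]{BS21}
D.~Bertsimas and B.~Stellato. The voice of optimization. \emph{Machine Learning}, 110, 2021.

\bibitem[Bizeul et~al.(2026)]{BKL26}
P.~Bizeul, B.~Klartag, and J.~Lehec. Presenting a proof of the Kannan--Lov\'asz--Simonovits conjecture. arXiv:2610.05474, 2026.

\bibitem[Bobkov and Ledoux(2000)]{BL00}
S.~Bobkov and M.~Ledoux. From Brunn--Minkowski to Brascamp--Lieb and to logarithmic Sobolev inequalities. \emph{Geometric and Functional Analysis}, 10, 2000.

\bibitem[Bressan et~al.(2024)]{BCEMMT24}
M.~Bressan, N.~Cesa-Bianchi, E.~Esposito, Y.~Mansour, S.~Moran, and M.~Thiessen. A theory of interpretable approximations. arXiv:2406.10529, 2024.

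\bibitem[Buchheim and Kurtz(2017)]{BK17}
C.~Buchheim and J.~Kurtz. Min--max--min robust combinatorial optimization. \emph{Mathematical Programming}, 163, 2017.

\bibitem[Dasgupta et~al.(2020)]{DFMR20}
S.~Dasgupta, N.~Frost, M.~Moshkovitz, and C.~Rashtchian. Explainable $k$-means and $k$-medians clustering. In \emph{ICML}, 2020.

\bibitem[De et~al.(2024)]{DNOS24}
A.~De, S.~Nadimpalli, R.~O'Donnell, and R.~Servedio. Sparsifying suprema of Gaussian processes. arXiv:2411.14664, 2024.

\bibitem[El~Alaoui and Montanari(2022)]{EM22}
A.~El~Alaoui and A.~Montanari. An information-theoretic view of stochastic localization. \emph{IEEE Transactions on Information Theory}, 68, 2022.

\bibitem[Eldan(2013)]{E13}
R.~Eldan. Thin shell implies spectral gap up to polylog via a stochastic localization scheme. \emph{Geometric and Functional Analysis}, 23, 2013.

\bibitem[Elmachtoub et~al.(2020)]{ELM20}
A.~Elmachtoub, J.~Liang, and R.~McNellis. Decision trees for decision-making under the predict-then-optimize framework. In \emph{ICML}, 2020.

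\bibitem[Feldman and Vondr\'ak(2016)]{FV16}
V.~Feldman and J.~Vondr\'ak. Optimal bounds on approximation of submodular and XOS functions by juntas. \emph{SIAM Journal on Computing}, 45, 2016.

\bibitem[Goerigk and Hartisch(2023)]{GH23}
M.~Goerigk and M.~Hartisch. A framework for inherently interpretable optimization models. \emph{European Journal of Operational Research}, 310, 2023.

\bibitem[Goerigk et~al.(2024a)]{GHMS24}
M.~Goerigk, M.~Hartisch, S.~Merten, and K.~Sharma. Feature-based interpretable surrogates for optimization. arXiv:2409.01869, 2024a.

\bibitem[Goerigk et~al.(2024b)]{GHM24}
M.~Goerigk, M.~Hartisch, and S.~Merten. Towards robust interpretable surrogates for optimization. arXiv:2412.01264, 2024b.

\bibitem[K\"orner and Marton(1977)]{KM77}
J.~K\"orner and K.~Marton. Comparison of two noisy channels. In \emph{Topics in Information Theory}. North-Holland, 1977.

\bibitem[Ledoux(2001)]{L01}
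M.~Ledoux. \emph{The Concentration of Measure Phenomenon}. American Mathematical Society, 2001.

\bibitem[Lov\'asz and Vempala(2007)]{LV07}
L.~Lov\'asz and S.~Vempala. The geometry of logconcave functions and sampling algorithms. \emph{Random Structures \& Algorithms}, 30, 2007.

\bibitem[Makur and Polyanskiy(2018)]{MP18}
A.~Makur and Y.~Polyanskiy. Comparison of channels: criteria for domination by a symmetric channel. \emph{IEEE Transactions on Information Theory}, 64, 2018.

\bibitem[Montanari(2008)]{M08}
A.~Montanari. Estimating random variables from random sparse observations. \emph{European Transactions on Telecommunications}, 19, 2008.

\bibitem[Mourtada et~al.(2020)]{MGS20}
J.~Mourtada, S.~Ga\"iffas, and E.~Scornet. Minimax optimal rates for Mondrian trees and forests. \emph{Annals of Statistics}, 48, 2020.

\bibitem[Nadimpalli(2026)]{N26}
S.~Nadimpalli. Optimal sparsification of Gaussian processes. arXiv:2606.19763, 2026.

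\bibitem[O'Donnell and Servedio(2007)]{OS07}
R.~O'Donnell and R.~Servedio. Learning monotone decision trees in polynomial time. \emph{SIAM Journal on Computing}, 37, 2007.

\bibitem[Polyanskiy and Wu(2017)]{PW17}
Y.~Polyanskiy and Y.~Wu. Strong data-processing inequalities for channels and Bayesian networks. In \emph{Convexity and Concentration}. Springer, 2017.

\bibitem[Raghavendra and Tan(2012)]{RT12}
P.~Raghavendra and N.~Tan. Approximating CSPs with global cardinality constraints using SDP hierarchies. In \emph{SODA}, 2012.

\bibitem[Samorodnitsky(2016)]{S16}
A.~Samorodnitsky. On the entropy of a noisy function. \emph{IEEE Transactions on Information Theory}, 62, 2016.

\bibitem[Teicher(1955)]{T55}
H.~Teicher. An inequality on Poisson probabilities. \emph{Annals of Mathematical Statistics}, 26, 1955.

\end{thebibliography}

\end{document}
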